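# On the guaranteed power of varextropy tests of uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of varextropy have been proposed as statistics for testing uniformity on $[0,1]$. Varextropy, however, vanishes for the uniform distribution on every set, so it is not clear which alternatives these tests detect. We find their asymptotic minimum power, with exact constants, over all continuous distributions at Kolmogorov distance at least $\varepsilon$ from the null. For the spacing test with window $m$ it is $\Phi(\sqrt{3mn}\min\{2\varepsilon^2,\varepsilon/m\}-z_\alpha)$. The best resolution is therefore of order $n^{-1/3}$. For the kernel test we obtain a similar formula, with an additional term given by a variational problem at the boundary. With the usual bandwidth, this test is consistent against every fixed alternative, yet its minimum power tends to zero at distance $0.09$.

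## 1 Introduction

Let $X$ have density $f$ and distribution function $F$. Lad et al. [12] introduced the extropy $J(X)=-\frac12\int f^2$, and Vaselabadi et al. [16] introduced the varextropy
$$VJ(X)=\frac14\operatorname{Var}[f(X)]=\frac14\int f\,(f-c)^2,\qquad c=\int f^2. \tag{1}$$
Goodarzi and Zamini [8] constructed five estimators of $VJ(X)$. They used them as statistics $GV_n$, $GD_n$, $GB_n$, $GS_n$ and $GQ_n$ for testing $H_0:F(x)=x$ on $[0,1]$, rejecting for large values. Related tests were studied by Chaudhary and Gupta [5, 6] and, for varentropy, by Alizadeh Noughabi and Shafaei Noughabi [1].

The tests in [8] are motivated by the claim that the standard uniform is the only distribution on $[0,1]$ with zero varextropy. In fact, (1) vanishes for the uniform distribution on any set of positive measure. The discrete form of this fact underlies the work of Batu and Canonne [2].

This matters for testing. Suppose that an estimator is divided by $\ell^2$ when the data are multiplied by $\ell$, as $VJ$ is. If, after scaling, it is asymptotically $N(0,1)$ under $H_0$, then its power against $U(0,\ell)$ tends to $\Phi(-\ell^2z_\alpha)<\frac12$. Here $\alpha\in(0,\frac12)$ is the level, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Consistency of such a test has to come from the bias of the estimator.

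We therefore ask how much power these tests can guarantee. Let $d(F)=\sup_{0\le x\le1}|F(x)-x|$. For a test that uses the exact null quantile as its critical value, define the *guaranteed power*
$$\beta_n(\varepsilon)=\inf\{P_F(\text{reject }H_0): F\text{ is a continuous distribution function on }[0,1],\ d(F)\ge\varepsilon\}.$$
No smoothness is assumed, and $F$ need not have a density.

The closest earlier results concern smooth local alternatives. Tests based on $m$-spacings detect these at distance $(mn)^{-1/4}$; see Cressie [7], Hall [10] and, recently, Mirakhmedov [13]. Quadratic kernel tests with bandwidth $h$ detect them at distance $n^{-1/2}h^{-1/4}$; see Bickel and Rosenblatt [4]. Such results give no lower bound on $\beta_n$. We show that, for varextropy tests, these rates describe the worst case only up to $m\asymp n^{1/3}$ and $h\asymp n^{-2/3}$. Further smoothing makes the guaranteed power worse. Our treatment of the boundary borrows the idea of an optimal transition layer from Modica and Mortola [14].

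Section 2 treats the two spacing tests. Section 3 treats the kernel test with a small bandwidth, and Section 4 the bandwidth used in [8]. The tests are compared in Section 5.

Throughout, $C$ denotes a constant independent of $n$, and $F$ and $\varepsilon\in[0,1)$ may depend on $n$. We use twice the following inequality, valid for $a,b,\delta,\varepsilon\ge0$ and $0<p<1$:
$$a\delta+b\,\frac{(\varepsilon-\delta p)_+^2}{p(1-p)}\ \ge\ a\delta+4b\varepsilon(\varepsilon-\delta)_+\ \ge\ \min\{a\varepsilon,4b\varepsilon^2\}. \tag{2}$$
The first step is the arithmetic-geometric mean inequality applied to $\varepsilon-\delta p=\varepsilon(1-p)+(\varepsilon-\delta)p$.

## 2 Tests based on spacings

### 2.1 Test statistic

Put $N=n-m$, $L=n+1$ and $K=n/m$. For a list $a=(a_j)$, write
$$SS(a)=\sum_j(a_j-\bar a)^2=\min_b\sum_j(a_j-b)^2.$$
Applying an $A$-Lipschitz map to the list multiplies $SS$ by at most $A^2$. The first statistic of [8], which is built from the estimators of van Es [15], is given by
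$$4N\,GV_n=S_F:=SS(1/Y),\qquad Y_j=\frac Lm\,(X_{(j+m)}-X_{(j)}),\quad 1\le j\le N.$$

We realize all distributions on one probability space. Let $T_1<\dots<T_n$ be an ordered uniform sample from $[0,L]$. Let $Q$ be the quantile function of $F$, with $Q(0)=0$ and $Q(1)=1$, and put $\Psi(t)=LQ(t/L)$. Then we may take
$$Y_j=\frac{\Psi(T_{j+m})-\Psi(T_j)}m.$$
Under $H_0$ this becomes $G_j=(T_{j+m}-T_j)/m$. We write $S_0=SS(1/G)$, and $\bar g$ for the mean of the $1/G_j$.

**Theorem 2.1.** *Let $m\to\infty$ and $m/n\to0$. There are constants $a_n\sim K$ such that $(S_0-a_n)/\sqrt{4K/3}\to N(0,1)$ in distribution. Moreover, $\bar g=1+O_P(m^{-1}+n^{-1/2})$.*

*Proof.* Write $G_j=A_j/\bar A$, where $\bar A$ is the mean of $n+1$ independent standard exponential variables and $A_j$ is the mean of $m$ consecutive ones. The variables $\zeta_j=1/A_j-m/(m-1)$ are centered and $m$-dependent. The moments of the gamma distribution give $E\zeta_j^2\sim1/m$ and $E\{\zeta_j^2-(A_j-1)^2\}^2=O(m^{-3})$.

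Hence $\sum\zeta_j=O_P(\sqrt n)$, which gives the claim about $\bar g$. With $a_n=NE\zeta_1^2$, we also get
$$S_0=\bar A^2\Big\{\sum\zeta_j^2-\frac1N\Big(\sum\zeta_j\Big)^2\Big\}=a_n+\sum_j\Big\{(A_j-1)^2-\frac1m\Big\}+o_P(\sqrt K).$$
Terms $i$ and $j$ of the last sum have covariance $(2l^2+6l)/m^4$, where $l=(m-|i-j|)_+$. Its variance is therefore asymptotic to $4K/3$. Grouping its terms in blocks of $m$ gives about $K$ one-dependent variables with bounded fourth moments. The central limit theorem for such arrays [3] completes the proof. ∎

### 2.2 An expansion of the statistic

In the rest of this section we assume

$(A)$: $\quad m/\log^2n\to\infty$ and $m=o(n^{3/5})$.

This includes the choice $m=[\sqrt n+0.5]$ of [8].

Put $r=\sqrt m\log n=o(m)$. Call a configuration of points in $[0,L]$ *regular* if every subinterval $I$ with $|I|\le4m$ contains between $|I|-r/2$ and $|I|+r/2$ points. By Bernstein's inequality and a union bound, both the sample $(T_j)$ and the unit-rate Poisson process are regular with probability $1-O(n^{-5})$. We work on the event that the sample is regular, so that $|G_j-1|\le r/m$ for all $j$. We also divide $[0,L]$ into equal *cells* of length between $m/4$ and $m/2$.

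Let $H$ be a nonrandom nondecreasing function on $[0,L]$ with
$$H(0)=0,\qquad H(L)=L,\qquad H(t+m)-H(t)\le Cm. \tag{3}$$
Define
$$R(t)=H(t)-t,\qquad Z_j=\frac{H(T_{j+m})-H(T_j)}m,\qquad \Delta_j=Z_j-G_j,\qquad q=\sum_j\Delta_j^2.$$
Then $0\le Z_j\le C$. Telescoping gives, uniformly in $i$,
$$\sum_{j\le i}\Delta_j=R(T_i)+O(m),\qquad \sum_{j\le N}\Delta_j=O(m). \tag{4}$$

The next lemma says that no choice of $H$, however rough, can cancel the sampling noise.

**Lemma 2.2.** *If $\psi$ is smooth near $1$ and $\psi(1)=0$, then $\sum_j\psi(G_j)\Delta_j=o_P(q+\sqrt K)$.*

*Proof.* For any configuration, call $j$ admissible if $T_{j+m}$ exists and $|G_j-1|\le r/m$. For a cell $I$, let $x_I$ and $q_I$ be the sums of $\psi(G_j)\Delta_j$ and of $\Delta_j^2$ over the admissible $j$ with $T_j\in I$. A cell is shorter than $m-r$, so there are at most $m$ such indices. Thus
$$x_I^2\le Cq_I\log^2n,\qquad q_I\le Cm. \tag{5}$$

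First let the configuration be Poisson, and write $E^*$ and $\operatorname{Var}^*$ for the corresponding moments. By Mecke's formula,
$$E^*\sum_Ix_I=E\big[\psi(G)B(G);\,|G-1|\le r/m\big],\qquad B(x)=\frac1m\Big(\int_{L-mx}^LR-\int_0^{mx}R\Big),$$
where $mG$ has the gamma distribution with shape $m$. By (3), $|B(1)|\le Cm$ and $|B(x)-B(1)|\le Cm|x-1|$ for $x$ near $1$. Since $EG=1$ and $\operatorname{Var}G=1/m$, a Taylor expansion of $\psi$ gives
$$E^*\sum_Ix_I=O(1). \tag{6}$$

Next compare $q_I$ for two regular configurations. Let $b$ be the left endpoint of $I$. In both configurations, the $i$th point after $b$ lies within $r$ of $b+i$, for $i\le2m$. The total variation of $R$ over an interval of length $O(m)$ is $O(m)$, and each location belongs to $O(r)$ of the intervals $[b+i-r,b+i+r]$. Hence the absolute differences between corresponding values of $\Delta$ sum to $O(r)$. The numbers of terms also differ by $O(r)$. So the two values of $q_I$ differ by at most $Cr$. Using an independent copy $q_I'$, we obtain
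$$\operatorname{Var}^*q_I=\tfrac12E^*(q_I-q_I')^2\le Cr\,E^*q_I+O(n^{-3}). \tag{7}$$

Under the Poisson law, the pairs $(x_I,q_I)$ are independent for cells more than ten apart. Split the cells into a left half and a right half. Each half involves only the points in an interval $I'$ of length at most $2L/3$. On $I'$, the law of our sample has density
$$\frac{P\{\mathrm{Poisson}(L-|I'|)=n-\#I'\}}{P\{\mathrm{Poisson}(L)=n\}}\le C$$
with respect to the Poisson law, where $\#I'$ is the number of points in $I'$.

We may therefore apply Chebyshev's inequality to each half, centered at its Poisson mean. With $\mathcal E=E^*\sum q_I$, relations (5), (6) and (7) give
$$\sum_j\psi(G_j)\Delta_j=O_P(1+\sqrt{\mathcal E}\log n),\qquad q=\mathcal E+O_P(1+\sqrt{r\mathcal E}).$$
The second relation implies $\mathcal E\le2q+O_P(r)$. The first sum is thus $O_P(\sqrt{q+r}\,\log n)$, which is $o_P(q+\sqrt K)$ by $(A)$. ∎

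Let $\chi(z)=\min\{1/z,2\}$, $\Delta_j^*=\chi(Z_j)-1/G_j$ and $q^*=\sum(\Delta_j^*)^2$. Since the $Z_j$ are bounded and $G_j\to1$ uniformly,
$$\Delta_j^*=-\Delta_j/G_j^2+O(\Delta_j^2),\qquad q/C\le q^*\le Cq. \tag{8}$$

**Lemma 2.3.** *We have $SS(\chi(Z))=S_0+q^*+o_P(q^*+\sqrt K)+O_P(q^2/n)$.*

*Proof.* With $\Sigma=\sum\Delta_j^*$,
$$SS(\chi(Z))=S_0+q^*+2\sum_j(1/G_j-1)\Delta_j^*-2(\bar g-1)\Sigma-\Sigma^2/N.$$
The third term is $o_P(q+\sqrt K)$, by (8) and Lemma 2.2 with $\psi(x)=(1/x-1)/x^2$. Using (4), (8) and $\psi(x)=1-x^{-2}$, we get $\Sigma=O_P(m+q+\sqrt K)$. Under $(A)$, both $m/\sqrt n$ and $m^2/n$ are $o(\sqrt K)$. The bound on $\bar g$ in Theorem 2.1 now gives the result. ∎

### 2.3 The first test

**Theorem 2.4.** *Under $(A)$, for any sequence $\varepsilon=\varepsilon_n$, the test based on $GV_n$ satisfies*
$$\beta_n(\varepsilon)=\Phi\Big(\sqrt{3mn}\,\min\Big\{2\varepsilon^2,\frac\varepsilon m\Big\}-z_\alpha\Big)+o(1). \tag{9}$$

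*Proof.* Put $\Gamma=\min\{4n\varepsilon^2,2K\varepsilon\}$. The argument of $\Phi$ in (9) is then $\Gamma/\sqrt{4K/3}-z_\alpha$. By monotonicity in $\varepsilon$ and passage to subsequences, we may assume that $\Gamma/\sqrt K\to\gamma<\infty$. In particular, $\varepsilon\to0$.

*Upper bound.* If $\Gamma=2K\varepsilon$, take $F=U(0,1-\varepsilon)$, for which $S_F=(1-\varepsilon)^{-2}S_0$. If $\Gamma=4n\varepsilon^2$, take
$$\Psi(t)=H(t)=t+2\varepsilon\min\{t,L-t\}.$$
Then $\chi(Z_j)=1/Y_j$ and $q^*\le(1+o(1))4n\varepsilon^2$, and Lemma 2.3 applies. In both cases $d(F)=\varepsilon$ and $S_F\le S_0+\Gamma+o_P(\sqrt K)$.

By Theorem 2.1, it remains to show that every sequence $F$ with $d(F)\ge\varepsilon$ satisfies
$$S_F\ge S_0+\Gamma-o_P(\sqrt K). \tag{10}$$

*Step 1: removing large gaps.* For $\lambda>0$ we define a function $\Psi_\lambda$ with $\Psi_\lambda(0)=0$. On a cell $[a,b]$ where $\Psi$ rises by $w>2\lambda m$, put
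$$\Psi_\lambda(t)-\Psi_\lambda(a)=\min\{x,\lambda m\}+(x-w+\lambda m)_+,\qquad x=\Psi(t)-\Psi(a).$$
This keeps the first $\lambda m$ and the last $\lambda m$ of the rise. On the other cells, keep the increments of $\Psi$. Both $\Psi_\lambda$ and $\Psi-\Psi_\lambda$ are nondecreasing. Let $\ell=\Psi_\lambda(L)/L\le1$, and let $Y_j^\lambda$ be the normalized spacings formed from $\Psi_\lambda$.

In a regular configuration, a window $[T_j,T_{j+m}]$ is longer than a cell. It therefore meets each cell in an initial or a terminal segment. Consequently, either $Y_j^\lambda=Y_j$ or $\lambda\le Y_j^\lambda\le Y_j$. Moreover,
$$Y_j^\lambda\le C\lambda,\qquad L\ell-C\lambda m\le\sum_jY_j^\lambda\le L\ell. \tag{11}$$
Let $\hat c$ be the mean of the $1/Y_j$. Jensen's inequality gives $\hat c\ge N/L\ge\frac12$. The dichotomy for $Y^\lambda_j$ shows that
$$\hat c\ge1/\lambda\quad\Longrightarrow\quad\sum_j(1/Y_j^\lambda-\hat c)^2\le S_F. \tag{12}$$

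*Step 2: a nonrandom choice of $\lambda$.* If $S_F>2K$ for every regular configuration of $n$ points, then (10) is immediate. Otherwise, fix one such configuration with $S_F\le2K$. Let $c_0$ be its value of $\hat c$, and take $\lambda=4/c_0\le8$. For this configuration, (11) and (12) give
$$\frac1N\sum_j|c_0Y_j^\lambda-1|=\frac1N\sum_jY_j^\lambda\,|c_0-1/Y_j^\lambda|\le C\sqrt{K/N}\to0.$$
By (11), $c_0\ell\to1$, that is, $\lambda/\ell\to4$. Hence $H=\Psi_\lambda/\ell$ satisfies (3).

Now consider any regular configuration. We have $1/Y_j\ge1/Y_j^\lambda-1/\lambda$. By Jensen's inequality and (11), $\hat c\ge N/(L\ell)-1/\lambda\ge1/\lambda$ for large $n$. So (12) yields
$$S_F\ge\ell^{-2}SS(1/Z)\ge\ell^{-2}SS(\chi(Z)). \tag{13}$$

*Step 3: applying the expansion.* It suffices to prove (10) on the event $S_F\le S_0+\Gamma\le2K$. There, (13) and $Z_j\le C$ give $SS(Z)\le CK$. The mean of the $Z_j$ tends to $1$ by (4), so $q=o(n)$. Put $\delta=1-\ell$. From (13), Lemma 2.3 and $\ell^{-2}\ge1+2\delta$, we obtain
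$$S_F\ge S_0+(1-o_P(1))(q^*+2K\delta)-o_P(\sqrt K). \tag{14}$$
This proves (10) if $\gamma=0$ or $\delta\ge\varepsilon$. It also shows that $q=O_P(\sqrt K)$ on our event.

*Step 4: using the separation.* Let $\gamma>0$ and $\delta<\varepsilon$. Then $n\varepsilon\ge\sqrt{mn}/C$, so $m+\sqrt K=o(n\varepsilon)$. Since $\sup_t|\Psi(t)-t|=L\,d(F)$ and $0\le\Psi-\ell H\le\delta L$, some $t$ satisfies
$$|R(t)|\ge L\varepsilon-1-\delta\max\{t,L-t\}.$$
Choose $1\le i<N$ with $|T_i-t|\le2m$. Regularity gives $i/N=t/L+o(1)$. Put $p=\max\{i/N,1-i/N\}$. By (4) and (8), both $\sum_{j\le i}|\Delta_j^*|$ and $\sum_{j>i}|\Delta_j^*|$ are at least $n(\varepsilon'-\delta p)$, where $\varepsilon'=(1-o_P(1))\varepsilon$. The Cauchy–Schwarz inequality, applied to each sum, gives
$$q^*\ge n\,\frac{(\varepsilon'-\delta p)_+^2}{p(1-p)}.$$
By (2), $q^*+2K\delta\ge(1-o_P(1))\Gamma$. Together with (14), this proves (10). ∎

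Taking $\varepsilon=0$ shows that the test is asymptotically unbiased, uniformly over all continuous $F$.

### 2.4 The fifth test

The statistic $4n\,GQ_n$ is the $SS$ of the $n$ numbers
$$\frac{i^+-i^-}{n(X_{(i^+)}-X_{(i^-)})},\qquad i^+=\min\{i+m,n\},\quad i^-=\max\{i-m,1\}.$$

**Corollary 2.5.** *Under $(A)$, the test based on $GQ_n$ satisfies (9) with $m$ replaced by $2m$.*

*Proof.* Up to the factor $L/n$, the numbers with $m<i\le n-m$ are the $1/Y_j$ for the window $2m$. Adding the other $2m$ numbers cannot decrease $SS$. It increases $SS$ by at most the sum of their squared distances from the former mean. This sum is $O_P(1)$ under $H_0$ and under $U(0,1-\varepsilon)$. Under the second alternative in the upper bound above, it is $O_P(1+m\varepsilon^2)$. All these terms are $o_P(\sqrt K)$. ∎

## 3 The kernel test with a small bandwidth

### 3.1 Test statistic

As in the simulations of [8], the kernel is the standard normal density $\phi$. Write $\phi_h(x)=\phi(x/h)/h$. The second statistic is
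$$4\,GD_n=\int\hat f^3-\Big(\int\hat f^2\Big)^2,\qquad \hat f(x)=\frac1n\sum_i\phi_h(x-X_i).$$
The integrals are over $\mathbb R$; other conventions are discussed in Remark 4.2.

Put $W(u)=u(1-u)^2$ and $\kappa=\int\phi^2=1/(2\sqrt\pi)$. An *edge* is a locally finite nonnegative measure $\nu$ that vanishes on a left half-line and equals Lebesgue measure on a right half-line. Define
$$\sigma(\nu)=\int W(\nu*\phi),\qquad \theta=\frac1\kappa\inf_\nu\sigma(\nu). \tag{15}$$
By mollification, the infimum may be taken over edges with smooth densities. The edge of a uniform distribution is Lebesgue measure on $(0,\infty)$. For this edge, $\sigma=\int W(\Phi)=\frac12\int\Phi(1-\Phi)=\kappa$. The next lemma shows that it is not the cheapest edge.

### 3.2 The cost of a boundary

**Lemma 3.1.** *We have $0.69<\theta\le1-\pi/18$. Moreover, if $u=\mu*\phi$ for a finite nonnegative measure $\mu$, then $|u'|\le\sup u$ and $(\sup u)^3\le C\int W(u)$.*

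*Proof.* Add an atom of mass $w$ at $0$ to the uniform edge. Since $\int W'(\Phi)\phi=0$ and $\int\Phi\phi^2=\kappa/2$,
$$\int W(\Phi+w\phi)=\kappa-\frac{\kappa w^2}2+\frac{w^3}{2\pi\sqrt3}.$$
At $w=\sqrt{\pi/3}$ this equals $\kappa(1-\pi/18)$.

Now let $u=\mu*\phi$, where $\mu$ is an edge or a nonzero finite measure, and let $M=\sup u$. The function $\log u(x)+x^2/2$ is convex. Hence
$$\log M\ge\log u(x)+t(\log u)'(x)-t^2/2\quad\text{for all }t.$$
Maximizing over $t$ gives $|u'|\le u\sqrt{2\log(M/u)}\le M$, a form of Hamilton's gradient estimate [11]. Since $u$ takes every value in $(0,M)$,
$$\int W(u)\ge\int_0^M\frac{(1-v)^2\,dv}{\sqrt{2\log(M/v)}}=\sqrt{\frac\pi2}\Big(M-\sqrt2M^2+\frac{M^3}{\sqrt3}\Big).$$
The polynomial $1-\sqrt2M+M^2/\sqrt3$ has no real zero, so the right side is at least $M^3/C$.

For an edge, $M\ge1$. On this range the right side is smallest at $M=(\sqrt2+\sqrt{2-\sqrt3})/\sqrt3$, where it equals $(0.698\ldots)\kappa$. ∎

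**Lemma 3.2.** *Let $u_n=\mu_n*\phi$, where the $\mu_n$ are finite nonnegative measures. Suppose that $\int W(u_n)\le C$ and $\mu_n(\mathbb R)\ge l_n\to\infty$. Then there are $\eta_n\to0$ and finite unions $B_n$ of bounded open intervals, with $|B_n|=o(l_n)$, having the following properties.*

*(a) On each component of $\mathbb R\setminus B_n$, either $u_n\le\eta_n$ (type 0) or $|u_n-1|\le\eta_n$ (type 1).*

*(b) Call a component of $B_n$ a transition if its endpoints have different types. The number of transitions is even and positive. On each transition, $\int W(u_n)\ge\theta\kappa-o(1)$.*

*Proof.* By Lemma 3.1, $u_n$ and $u_n'$ are uniformly bounded. Hence the $\mu_n$-masses of unit intervals are uniformly bounded too.

For $\eta<\frac13$, consider the bounded set where $u_n>\eta$ and $|u_n-1|>\eta$. On the unit neighborhood of any of its points, $\int W(u_n)$ exceeds a positive constant depending on $\eta$. The open $1/\eta$-neighborhood $B_n$ of this set therefore has length at most $C(\eta)$. Letting $\eta=\eta_n\to0$ slowly gives $|B_n|=o(l_n)$, and (a) follows by continuity.

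The two unbounded components of $\mathbb R\setminus B_n$ have type 0. The integral of $u_n$ is $O(1)$ over the components of type 0, and $o(l_n)$ over $B_n$. So type 1 occurs, and the number of transitions is even and positive.

Let $(a_n,b_n)$ be a transition. By reflection, assume that $a_n$ has type 0. Then $b_n-a_n\to\infty$, and
$$u_n(a_n+\cdot)\to0,\qquad u_n(b_n+\cdot)\to1$$
locally uniformly. It follows that $\mu_n(a_n+\cdot)\to0$ vaguely. Every vague limit $\mu$ of $\mu_n(b_n+\cdot)$ satisfies $\mu*\phi=1$. By uniqueness of Laplace transforms, $\mu$ is Lebesgue measure.

Let $\nu_n$ be the edge that equals $\mu_n$ on $(a_n,b_n]$, zero to the left, and Lebesgue measure to the right. Let $\tilde u_n$ equal $u_n$ on $(a_n,b_n]$, zero to the left, and one to the right. The difference $\nu_n*\phi-\tilde u_n$ tends to zero at bounded distances from $a_n$ and $b_n$. It also has a uniform Gaussian bound in the distance from $\{a_n,b_n\}$. Thus it tends to zero in $L^1$, and
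$$\int_{a_n}^{b_n}W(u_n)=\sigma(\nu_n)+o(1)\ge\theta\kappa-o(1).\qquad∎$$

For any distribution $F$ on $[0,1]$, let $g(x)=\int\phi_h(x-y)\,dF(y)$. Let $g_*$ be the same function with bandwidth $h/\sqrt2$. Put
$$c=\int g^2,\qquad V=\int g(g-c)^2,\qquad M=\sup g,\qquad D=\int gg_*-c.$$
Plancherel's identity gives $D\ge0$. The Cauchy–Schwarz inequality gives $c\ge1-o(1)$ as $h\to0$, uniformly in $F$.

The function $u(x)=g(hx)/c$ has integral $1/(ch)$, and $\int W(u)=V/(c^3h)$. So Lemma 3.1 gives
$$c^3h\le M^3h\le CV. \tag{16}$$
Also, $F$ gives mass at most $CMh$ to any interval of length $h$. For small $h$, the distribution function $F_h$ of $g$ therefore satisfies
$$\sup|F_h-F|\le CMh\le CV. \tag{17}$$

In the rest of this section $h$ is nonrandom, and we assume

$(B)$: $\quad k:=nh\to\infty$ and $nh^2\to0$.

We write
$$\tau=\frac{(2\pi)^{-1/4}}{n\sqrt h},\qquad \Lambda=\min\Big\{4\varepsilon^2,\frac{\kappa\varepsilon}k\Big\}.$$

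**Lemma 3.3.** *Suppose that $c\to1$, $\varepsilon\to0$ and $d(F)\ge\varepsilon$. Then $c\ge1-CV$, and*
$$V+\frac{\kappa(c-1)_+}k\ge(1-o(1))(2\theta\kappa h+\Lambda).$$

*Proof.* Put $v=g/c$ and $\delta=1-1/c$. Then $\int v=\int v^2=1-\delta$ and $\int W(v)=V/c^3$. For $0<\eta\le\frac12$ and a set $B$, let
$$A=\{x\in[0,1]\setminus B:|v(x)-1|\le\eta\},\qquad e=V/\eta^2+|B|.$$
By (17) and the form of $W$, the integrals of $v$ and $v|v-1|$ outside $A$ are $O(e)$. Since $\int v(v-1)=0$,
$$\int_A(v-1)=\int_Av(v-1)-\int_A(v-1)^2=O(e). \tag{18}$$
Hence $1/c=|A|+O(e)$. Taking $\eta=\frac12$ and $B=\emptyset$ proves the first claim.

For the second claim, we may assume that $V=O(h+\varepsilon^2)$ and that $\varepsilon^2/h$ has a limit in $[0,\infty]$. If the limit is finite, apply Lemma 3.2 to $g(h\,\cdot)/c$ with $l_n=h^{-1/2}$. This gives a set $B$ with
$$|B|=o(\sqrt h),\qquad \int_BW(v)\ge(2\theta\kappa-o(1))h, \tag{19}$$
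which settles the case where the limit is zero. If the limit is infinite, take $B=\emptyset$. In that case we must still account for $2\theta\kappa h$. If $V/h$ is bounded, we use the set in (19) instead. If $V/h\to\infty$, the term is $o(V)$ and can be absorbed in the factor $1-o(1)$.

In all the remaining cases $h=O(\varepsilon^2)$, so we can let $\eta\to0$ with $e=o(\varepsilon)$. By (17) and reflection, we may assume that some $x\in[0,1]$ has $p:=F_h(x)\ge x+\varepsilon-CV$. Let $A_1=A\cap[0,x]$ and $A_2=A\setminus A_1$. Then
$$\int_{A_1}(v-1)=(1-\delta)p-|A_1|+O(e)\ge\varepsilon-\delta_+p-o(\varepsilon).$$
By (18), the same lower bound holds for $\int_{A_2}(1-v)$. Moreover, $|A_1|\le(1+o(1))p$ and $|A_2|\le(1+o(1))(1-p)$. The Cauchy–Schwarz inequality gives, with $\varepsilon'\sim\varepsilon$,
$$\int_AW(v)\ge(1-o(1))\frac{(\varepsilon'-\delta_+p)_+^2}{p(1-p)}.$$
Add the contribution of $B$, note that $\delta_+\le(c-1)_+$, and apply (2). ∎

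### 3.3 An expansion of the statistic

**Lemma 3.4.** *Under $(B)$, for any sequence $F$,*
$$4\,GD_n=V+\frac{\kappa(c+3D)}k+\frac{\int\phi^3-\kappa^2}{k^2}+\tau c^{3/2}\mathcal N_n+o_P(V+c\tau), \tag{20}$$
*where $\mathcal N_n=O_P(1)$. If $c\to1$ and $V\to0$, then $\mathcal N_n\to N(0,1)$ in distribution.*

*Proof.* With $\xi=\hat f-g$, we have the identity
$$4\,GD_n=V+\int(3g-c)(g-c)\xi+c\int\xi^2+3\int(g-c)\xi^2+\int\xi^3-\Big(2\int(g-c)\xi+\int\xi^2\Big)^2. \tag{21}$$
Direct calculation gives
$$E\int\xi^2=\frac\kappa k-\frac cn,\qquad E\int(g-c)\xi^2=\frac{\kappa D}k-\frac Vn,\qquad E\int\xi^3=\frac{\int\phi^3}{k^2}+O(c\tau^2).$$

Let $\omega=\phi_h(\cdot-X_1)-g$. For any function $a$, the Jensen and Cauchy–Schwarz inequalities give
$$E\Big(\int a\omega\Big)^2\le\int a^2g,\qquad E\Big(\int a\omega^2\Big)^2\le\frac C{h^2}\int a^2g.$$
We also have $\int|\omega|^3\le C/h^2$, $E\xi^2\le Cg/k$ and $E\xi^4\le C(g^2/k^2+g/k^3)$. Apply the Efron–Stein inequality, comparing $\xi$ with $\xi-\omega/n$. Since $\tau^2\asymp1/(nk)$, this yields
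$$\operatorname{Var}\int a\xi\le\frac1n\int a^2g,\qquad \operatorname{Var}\int a\xi^2\le C\tau^2\int a^2\Big(g^2+\frac gk\Big),\qquad \operatorname{Var}\int\xi^3\le\frac{C\tau^2(c^2+V)}k.$$

By (16), the second and fourth terms of (21) have standard deviations at most
$$CV^{5/6}(\tau^2/k)^{1/6}\qquad\text{and}\qquad CV^{2/3}(\tau\sqrt h/k^2)^{1/3}.$$
Both are $o(V+\tau)$. The standard deviation of the fifth term is $o(V+c\tau)$.

Define $\mathcal N_n=(\int\xi^2-E\int\xi^2)/(\tau\sqrt c)$, which is $O_P(1)$. The expression that is squared in (21) equals
$$\frac\kappa k+O_P\Big(\sqrt{V/n}+\frac cn+\tau\sqrt c\Big).$$
By (16), $c^2/n\le CV/k$. The square is therefore $\kappa^2/k^2+o_P(V+c\tau)$, and (20) follows.

Now let $c\to1$ and $V\to0$. Then $g\to1_{[0,1]}$ in $L^2$, by (17). Let $\rho$ be the difference between $F$ and the uniform distribution, as a signed measure. The Plancherel and Hölder inequalities give
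$$\|\rho*\phi_{h/\sqrt2}\|_2\le\|\rho*\phi_h\|_2^{1/3}\,\|\rho*\phi_{h/2}\|_2^{2/3}\to0,$$
where the last factor is bounded because $\phi_{h/2}\le2\phi_h$. Hence $\int g_*^2\to1$.

We have $\int\xi^2=n^{-2}\sum_{i,j}A(X_i,X_j)$, where $A$ is the doubly centered version of $\phi_{\sqrt2h}(x-y)$. The diagonal part has variance $O(\tau^2/k)$. By (16), $M^2h\to0$, so
$$EA(X_1,X_2)^2=\frac\kappa{\sqrt2\,h}\int g_*^2+O(M^2)\sim\frac{n^2\tau^2}2.$$
Theorem 1 of Hall [9] states that the off-diagonal sum is asymptotically normal if
$$\frac{EA_2^2+n^{-1}EA^4}{(EA^2)^2}\to0,\qquad A_2(x,y)=E[A(X_1,x)A(X_1,y)].$$
The theorem covers varying $F$ through the quantile transformation. Here $EA^4\le Ch^{-3}$. By Schur's test, $A$ has operator norm at most $M$ on $L^2(F)$, so $EA_2^2\le M^2EA^2$. The ratio is thus $O(M^2h+1/k)\to0$. ∎

### 3.4 The second test

**Theorem 3.5.** *Under $(B)$, the test based on $GD_n$ has the following properties.*

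*(a) If $h=O(n^{-2/3})$, then for any sequence $\varepsilon=\varepsilon_n$,*
$$\beta_n(\varepsilon)=\Phi\Big((2\pi)^{1/4}n\sqrt h\,\Big[\min\Big\{4\varepsilon^2,\frac{\kappa\varepsilon}{nh}\Big\}-2(1-\theta)\kappa h\Big]-z_\alpha\Big)+o(1).$$

*(b) If $n^{2/3}h\to\infty$, then $\beta_n(t\,nh^2)$ tends to $0$ for $0\le t<2(1-\theta)$, and to $1$ for $t>2(1-\theta)$.*

*Proof.* By monotonicity, we may assume that $\Lambda=O(h+\tau)$, which implies $\varepsilon\to0$.

Take an edge $\nu$ with a smooth density $\varrho$ that vanishes on $(-\infty,0]$. Let $f_{\nu,\ell}$ be the probability density on $[0,\ell]$ proportional to $\varrho(\min\{x,\ell-x\}/h)$. It equals a constant $c_1=1/\ell+O(h)$ outside two layers of width $O(h)$. Since $V=\int g(g-c_1)^2-(c-c_1)^2$, rescaling these layers gives, for $\ell$ bounded away from zero,
$$V=(2\sigma(\nu)+o(1))\frac h{\ell^3},\qquad c=\frac1\ell+O(h),\qquad D=O(h). \tag{22}$$
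The same formulas hold for $U(0,\ell)$, with $\sigma=\kappa$. By Lemma 3.4, the critical value of $4\,GD_n$ is therefore
$$\frac\kappa k+\frac{\int\phi^3-\kappa^2}{k^2}+2\kappa h+z_\alpha\tau+o(h+\tau)=(1+o(1))\frac\kappa k. \tag{23}$$

Consider any sequence $F$ with $d(F)\ge\varepsilon$. By (16), $\tau c^{3/2}\le C\sqrt V/k=o(V+1/k)$. Hence (20) gives
$$4\,GD_n\ge(1-o_P(1))(V+\kappa c/k).$$
By (23), we must have $c\to1$ and $V\to0$ along any subsequence on which the power stays away from one. Whenever $c\to1$ and $V\to0$, the test rejects if and only if
$$\Big[V+\frac{\kappa(c-1+3D)}k\Big]-2\kappa h+\tau\mathcal N_n\ge z_\alpha\tau+o_P(V+h+\tau). \tag{24}$$
By Lemma 3.3 and $D\ge0$, the bracket is at least $(1-o(1))V$. It is also at least $(1-o(1))(2\theta\kappa h+\Lambda)$.

This bound is asymptotically attained. If $\Lambda=\kappa\varepsilon/k$, use $f_{\nu,1-\varepsilon}$. If $\Lambda=4\varepsilon^2$, multiply $f_{\nu,1}$ by $1+2\varepsilon$ on $[0,\frac12]$ and by $1-2\varepsilon$ on $(\frac12,1]$. For the latter density, $c-1=O(h+\varepsilon^2)$, $D=O(h)$ and
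$$V\le\int g(g-1)^2=(1+o(1))(2\sigma(\nu)h+4\varepsilon^2).$$
In both cases $d(F)\ge\varepsilon$, and the bracket in (24) is at most $(1+o(1))(2\sigma(\nu)h+\Lambda)$. Here $\sigma(\nu)$ can be taken arbitrarily close to $\theta\kappa$.

In case (a) we have $h=O(\tau)$, and the formula follows from (24). In case (b) we have $\tau=o(h)$, and $\Lambda=t\kappa h$ for large $n$. The limit is then decided by the sign of $t-2(1-\theta)$. ∎

In particular, under $(B)$ the test is asymptotically unbiased, uniformly in $F$, if and only if $h=o(n^{-2/3})$.

## 4 The kernel tests with the usual bandwidth

Let $s$ be the sample standard deviation. In this section we assume

$(C)$: $\quad h=b_ns$, where $b_n\to0$ and $nb_n^3\to\infty$.

The choice in [8] is $b_n=1.06\,n^{-1/5}$.

### 4.1 The second test

**Theorem 4.1.** *Under $(C)$, the test based on $GD_n$ is consistent against every fixed continuous alternative. However, for fixed $\varepsilon$,*
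$$\beta_n(\varepsilon)\to0\quad\text{if }\varepsilon<1-\sqrt\theta,\qquad \beta_n(\varepsilon)\to1\quad\text{if }\varepsilon>1-\sqrt\theta.$$
*The threshold satisfies $0.09<1-\sqrt\theta<0.17$.*

*Proof.* The numerical bounds follow from Lemma 3.1.

Let $F$ be $U(0,\ell)$, or let it have the density $f_{\nu,\ell}$ constructed with the nonrandom width $h_0=b_n\ell/\sqrt{12}$. Then $h/h_0\to1$ in probability. The empirical distribution function is uniformly within $O_P(n^{-1/2})$ of $F$. Integration by parts therefore gives
$$\|\xi\|_2+\|\xi\|_\infty=O_P(n^{-1/2}/h)=o_P(\sqrt h).$$
It also shows that the linear term in (21) is $O_P(n^{-1/2})$, since $g$ is uniformly of bounded variation. By (21) and (22),
$$4\,GD_n=\Big(\frac{2\sigma(\nu)}{\ell^2}+o_P(1)\Big)\frac{b_n}{\sqrt{12}}, \tag{25}$$
with $\sigma=\kappa$ in the uniform case. So the critical value is asymptotic to $2\kappa b_n/\sqrt{12}$.

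If $\varepsilon<1-\sqrt\theta$, take $\ell=1-\varepsilon$ and an edge with $\sigma(\nu)<\kappa\ell^2$. By (25), the power tends to zero.

For the converse, consider any nonrandom sequence of accepted samples. Apply the notation of Subsection 3.2 to their empirical distributions, so that $g=\hat f$ and
$$V=4\,GD_n\le(2\kappa+o(1))\,b_n/\sqrt{12}. \tag{26}$$
By (16), $ch\to0$. The density $g$ has variance $(1+o(1))s^2$, so the Chebyshev and Cauchy–Schwarz inequalities give $cs\ge1/C$. It follows that $V/(c^3h)$ is bounded.

Lemma 3.2 thus applies to $g(h\,\cdot)/c$, with $l_n=1/(ch)$. It shows that $\int|g-c1_A|\to0$, where $A$ is the union of the rescaled components of type 1. In particular, $g$ gives mass at most $c|I|+o(1)$ to every interval $I$. Hence $s\ge(1-o(1))/(c\sqrt{12})$. If there are $j$ transitions, then
$$V\ge j(\theta\kappa-o(1))c^3h\ge(1-o(1))\,j\theta\kappa c^2\,b_n/\sqrt{12}.$$
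Comparison with (26) gives $j\theta c^2\le2+o(1)$.

Since $j$ is even, $\theta>\frac12$ and $c\ge1-o(1)$, we conclude that $j=2$ eventually and that $1/c\ge\sqrt\theta-o(1)$. Thus $A$ is an interval, up to a set of length $o(1)$. Every weak limit of the accepted empirical distributions is therefore uniform on a subinterval of $[0,1]$ of length at least $\sqrt\theta$. Such a limit has $d(F)\le1-\sqrt\theta$, and convergence to it is uniform.

The Glivenko–Cantelli theorem holds uniformly in $F$. So $\beta_n(\varepsilon)\to1$ for $\varepsilon>1-\sqrt\theta$. The same argument shows that a fixed $F$ whose power does not tend to one is uniform on an interval, of length $\ell$ say. By translation invariance and (25), $\ell=1$. ∎

**Remark 4.2.** The definition of $GD_n$ in [8] has no limits of integration, while the consistency proof there integrates over $[0,\infty)$. With $I=[0,\infty)$ or $I=[0,1]$ as the range, the test is not even consistent against fixed alternatives. Indeed, four times the statistic then equals
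$$\int_IW(\hat f)+\int_{\mathbb R\setminus I}\hat f-\Big(1-\int_I\hat f^2\Big)^2.$$
Under $H_0$, the estimates leading to (25) show that the square is $o_P(h)$. A truncated endpoint contributes at least $(\sqrt2\kappa+o_P(1))h$, through the second term. An untruncated endpoint contributes $(\kappa+o_P(1))h$. The critical value is thus at least $(1+\sqrt2-o(1))\kappa b_n/\sqrt{12}$. Under $U(0.04,0.96)$ the truncation is negligible, and (25) applies. Since $2/0.92^2<1+\sqrt2$, the power against this fixed alternative tends to zero.

### 4.2 The third test

The statistic $4\,GB_n$ is the empirical variance of the leave-one-out values
$$\tilde f_i=\frac1{n-1}\sum_{j\ne i}\phi_h(X_i-X_j).$$

**Theorem 4.3.** *Under $(C)$, the test based on $GB_n$ has $\beta_n(\varepsilon)\to0$ for every fixed $\varepsilon<1$.*

*Proof.* Under $H_0$, we have $\max_i|\tilde f_i-g(X_i)|=o_P(1)$, and the mean of the $\tilde f_i$ tends to one. About $nh/2$ observations lie in $[0,h/2]$, where $g\le\Phi(\frac12)<0.7$. The critical value is therefore at least $b_n/C$.

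Now put $a=1-\varepsilon$, and let $F$ be uniform on $[0,n^{-2}]\cup[a-n^{-2},a]$. Then $d(F)\ge\varepsilon$, and $h/b_n\to a/2$ in probability. Uniformly in $i$,
$$h\tilde f_i=\tfrac12\phi(0)+\tfrac12\phi(a/h)+O_P(n^{-1/2}).$$
Hence $GB_n=O_P(n^{-1}b_n^{-2})=o_P(b_n)$. ∎

## 5 Power comparisons

**Corollary 5.1.** *Let $n\varepsilon^3\to t\in(0,\infty)$.*

*(a) Among windows with $m/\log^2n\to\infty$ and $m=o(n)$, the largest limiting guaranteed power of $GV_n$ is $\Phi(\sqrt{6t}-z_\alpha)$. It is attained at $m\sim1/(2\varepsilon)$.*

*(b) For every bandwidth satisfying $(B)$, the limiting guaranteed power of $GD_n$ is at most $\Phi\big(\sqrt{2\sqrt2\,t}-z_\alpha\big)$.*

*Proof.* Apply $\min\{x,y\}\le\sqrt{xy}$ in Theorems 2.4 and 3.5(a). In (9), equality holds at $m=1/(2\varepsilon)$. For windows larger than those allowed by $(A)$, Theorem 2.1 shows that the power against $U(0,1-\varepsilon)$ tends to $\alpha$. For the bandwidths in Theorem 3.5(b), we have $\varepsilon=o(nh^2)$, so the guaranteed power tends to zero. ∎

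Table 1 gives the distance $\varepsilon$ that each test needs in order to guarantee a fixed power in $(\alpha,1)$.

**Table 1.** Asymptotic resolution of the tests.

| Test | Tuning | Distance needed |
|---|---|---|
| $GV_n$, $GQ_n$ | $m=[\sqrt n+0.5]$ | order $n^{-1/4}$ |
| $GV_n$, $GQ_n$ | $m\asymp n^{1/3}$ | order $n^{-1/3}$ |
| $GD_n$ | $h=1.06\,s\,n^{-1/5}$ | $1-\sqrt\theta\in(0.09,0.17)$ |
| $GD_n$ | $h\asymp n^{-2/3}$ | order $n^{-1/3}$ |
| $GB_n$ | $h=1.06\,s\,n^{-1/5}$ | no fixed $\varepsilon<1$ suffices |
| Kolmogorov–Smirnov | none | order $n^{-1/2}$ |

The simulations in [8], with $n\le30$ and seven alternatives, favor $GD_n$ and $GB_n$ in most cases. Table 1 does not contradict them. It shows that the ranking of the kernel and spacing tests is reversed for large samples in the worst case.

## 6 Conclusion

Zero varextropy does not characterize the standard uniform distribution. The spacing tests are nevertheless uniformly consistent, because their bias grows when the support shrinks and no distribution can cancel their sampling noise. Their guaranteed power is given by (9), and their best resolution is of order $n^{-1/3}$.

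The kernel statistic has a second source of bias, at the boundary, and an alternative can reduce it by the factor $\theta<1$. With the usual bandwidth this term dominates, and the test is not uniformly consistent.

We have not treated the quantile-based statistic $GS_n$. The constant $\theta$ is defined exactly by (15), but we have only shown that it lies between $0.69$ and $0.83$.
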